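# When Is One Interview Enough? Single-Pass Bandits and the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Huang, Tang and Xiao showed that $k$ nearly best arms can be selected from a stream of $n$ arms with $O(\frac n{\varepsilon^2}\log\frac k\delta)$ pulls, without ever returning to an arm. We ask what happens when only certain sets of at most $k$ arms may be selected. If arms can be revisited, the same number of pulls suffices for every constraint. If they cannot, the cost depends on the Littlestone dimension $d$ of the constraint's minimal transversals.

We first give a deterministic single-pass algorithm with a single-arm memory that uses $O(\frac n{\varepsilon^2}\log\frac{k+d+\log n}\delta)$ pulls in expectation. For matroids and matchings, its cost improves to the optimal $O(\frac n{\varepsilon^2}\log\frac k\delta)$.

Second, we prove that every constraint requires $\Omega(\frac n{\varepsilon^2}\log\frac{k+\min\{d,n\}}\delta)$ pulls for small $\varepsilon$, and that the $\log n$ in the upper bound cannot be removed. For a fixed constraint, the price of never returning is therefore either $\Theta(\log n)$ or $O(\log\log n)$. The second case occurs exactly when the minimal transversals are online learnable.

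## 1 Introduction

A single pass with a single-arm memory models a hiring process in which each candidate is interviewed once and never called back. Jin et al. (2021) proved that this restriction costs only a constant factor when any $k$ candidates may be hired together. Often they may not: a team has to cover certain roles, a set of links has to form a route, or a buyer has to afford a seller. We study which constraints still allow one interview per candidate at no extra cost, and what the others cost.

**(Problem) Streaming $\varepsilon$-feasible set identification ($\varepsilon$-FSI).** Let $V$ be a set of *types*, possibly infinite. A *constraint* is a nonempty family $\mathcal F$ of nonempty subsets of $V$, none containing another, whose largest member has size $k<\infty$.

A stream of $n$ arms is fixed in advance. Arm $i$ has a type $v_i$ and a reward distribution on $[0,1]$ with unknown mean $\mu_i$. Types may repeat. A set of arms is *feasible* if its types include a member of $\mathcal F$, and we assume that the whole stream is feasible. Given $\mathcal F,n,\varepsilon,\delta$, the algorithm must return, with probability at least $1-\delta$, a feasible set $S$ with
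$$\min_{i\in S}\mu_i\ge\mu^*-\varepsilon,\qquad\text{where}\quad \mu^*=\max_{S'\text{ feasible}}\ \min_{i\in S'}\mu_i .$$
With distinct types and all $k$-sets allowed, this is the $\varepsilon$-top-$k$ problem of Jin et al.

The algorithm sees $v_i$ when arm $i$ arrives and may pull the arm any number of times. It must give the arm up for good before the next one arrives. Only arms count as memory, so IDs, types and statistics may be kept. Let $Q_1$ be the least worst-case expected number of pulls of such an algorithm, randomized or not. Throughout, $n\ge4k$, $\varepsilon\le1/16$ and $\delta\le1/100$. We write $\log$ for $\log_2$.

**Parameters.** A *cut* is an inclusion-minimal subset of $V$ that meets every member of $\mathcal F$. The cuts form the blocker of $\mathcal F$ (Edmonds & Fulkerson, 1970). Since members of $\mathcal F$ are finite, every set that meets them all contains a cut. This gives two facts.

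- **(F1)** A set of types includes no member of $\mathcal F$ if and only if some cut avoids it.
- **(F2)** If $Z$ is a cut and $v\in Z$, then some member of $\mathcal F$ meets $Z$ exactly in $v$.

Let $d$ be the *Littlestone dimension* of the cuts (Littlestone, 1988). It is the largest $s$ for which there are types $v(x_1,\dots,x_{t-1})$, $1\le t\le s$, such that every $x\in\{0,1\}^s$ has a cut $Z_x$ with
$$v(x_1,\dots,x_{t-1})\in Z_x\iff x_t=0\qquad(1\le t\le s).\tag{1}$$
Equivalently, $d$ is the optimal mistake bound for learning a cut online.

Let $\kappa$ be the largest length of a sequence of types $u_1,u_2,\dots$ in which each $u_j$ lies in a cut that avoids $u_1,\dots,u_{j-1}$. Both $d$ and $\kappa$ may be infinite. The all-ones path in (1) shows that $d\le\kappa$. Listing a largest member of $\mathcal F$ and using (F1) shows that $k\le\kappa$.

| Set to be selected | $k$ | $d$ | $\varepsilon^2Q_1/n$ |
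|---|---|---|---|
| Any $k$ arms (Jin et al., 2021) | $k$ | $\le k$ | $\Theta(\log\frac k\delta)$ |
| A basis of a matroid | $k$ | $\le k$ | $\Theta(\log\frac k\delta)$ |
| A matching with $k$ edges | $k$ | $\le\binom{2k}2$ | $\Theta(\log\frac k\delta)$ |
| A buyer and an affordable seller, $N\ge2$ prices | $2$ | $\lfloor\log(N+1)\rfloor$ | $\Theta(\log\frac{\log N}\delta)$ |
| A point and a line through it, or two lines | $2$ | $\le2$ | $\Theta(\log\frac{\log n}\delta)$ |
| One of the disjoint pairs $\{a_j,b_j\}$, $j\in\mathbb N$ | $2$ | $\infty$ | $\Theta(\log\frac n\delta)$ |

*Table 1: Single-pass sample complexities (see Appendix E). The lower bound in the fourth row assumes $n\ge d$ and $\varepsilon\le d/(16n)$. With revisits, the last column is $O(\log\frac k\delta)$ in every row.*

### 1.1 State of the Art

**Streaming selection.** Assadi & Wang (2020) initiated pure exploration in streams of arms. Falahatgar et al. (2020) found a nearly best arm with one interview per arm under random arrival. Jin et al. (2021) handled arbitrary order and every $k$, matching the lower bound of Kalyanakrishnan et al. (2012). These works place no constraint on which arms may be selected together.

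**Constrained selection.** Chen et al. (2016) find a nearly optimal matroid basis with $O(\frac n{\varepsilon^2}\log\frac k\delta)$ pulls, under a notion of optimality stronger than ours. Du et al. (2021) give gap-dependent bounds for the max-min objective over general families. Both works revisit arms. We know of no earlier single-pass characterization for general constraints.

### 1.2 Our Contributions

**Upper bound.** Theorem 1 shows that, for every constraint,
$$Q_1=O\Big(\frac n{\varepsilon^2}\log\frac{k+\min\{d,n\}+\log\min\{\kappa,n\}}\delta\Big).$$
This contains the top-$k$ sample bound of Jin et al., and it does not need their random margin.

**Lower bounds.** For every constraint and all small enough $\varepsilon$, Theorem 2 gives the same expression without the term $\log\min\{\kappa,n\}$. The two bounds match up to an absolute constant whenever this term is polynomial in $(k+d)/\delta$. They never differ by more than a constant factor and an additive $O(\frac n{\varepsilon^2}\log\log n)$. Theorem 3 shows that the extra term is necessary for a constraint with $k=2$ and $d\le2$.

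**A gap.** Theorem 4 shows that $O(\frac n{\varepsilon^2}\log\frac k\delta)$ pulls always suffice with revisits. Fix $\mathcal F,\varepsilon,\delta$, so that this cost is $O(n)$. Then
$$Q_1=\Theta(n\log n)\quad\text{if }d=\infty,\qquad Q_1=O(n\log\log n)\quad\text{if }d<\infty.$$
No constraint has a growth rate strictly between these two.

## 2 Single-Arm Memory Algorithm for $\varepsilon$-FSI

### 2.1 High Level Overview

The algorithm performs two operations on each arm.

1. **Placement.** A short sample gives the arm a *level*, which is a tentative lower bound on its mean.
2. **Testing.** A sequential test tries to confirm the level. The arm is accepted if it passes.

Wrong rejections are easy to control, since only the at most $k$ arms of one optimal set matter. Wrong acceptances are harder. We cannot exclude all of them, and later arrivals determine which ones do harm. By (F1), however, the harmful ones lie in a few cuts that the good accepted arms have not yet entered. We choose the test lengths to keep the following informal property.

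**Property 1.** *For every cut, the tests run inside it up to its first acceptance have small total probability of a wrong acceptance.*

To do so, we maintain multiplicative weights (Littlestone & Warmuth, 1994) on experts that simulate the cuts, in the spirit of online multicalibration (Gupta et al., 2022). An expert gains weight when its arms fail, and heavy experts cause long tests. Long tests are expensive on average only when they have a fair chance of passing, and a pass lowers the weights responsible.

One difficulty remains. A wrong acceptance could change later test lengths, hence later acceptances, and hence the cuts that matter. We break this dependence with a ghost sample (Vapnik & Chervonenkis, 1971). One test *steers* the weights, and an independent copy *decides* acceptance.

Early-stopping tests that lengthen with a counter appear in Jin et al. (2021). We also borrow from their Lemma 1 the idea of summing errors by distance from the optimum, which avoids a $\log(1/\varepsilon)$ loss.

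### 2.2 The Algorithm

If $d\ge n$, we pull every arm $O(\varepsilon^{-2}\log\frac n\delta)$ times and optimize the empirical means. So assume $d<n$, and set
$$h=\min\{n,\kappa^2\},\qquad D=2+d\log(h+1),\qquad J=1+\log h,\qquad\beta=\frac\delta{100\,kJD}.$$
We measure rewards in units of $\eta=\varepsilon/5$ and write $\theta_i=\mu_i/\eta$ and $\theta^*=\mu^*/\eta$. A *batch* consists of $m=\lceil\ln(1/\beta)/(2\eta^2)\rceil$ fresh pulls. By Hoeffding's inequality, the average $\bar X_t$ of $t$ batches of arm $i$ satisfies, for $r>0$,
$$\Pr(\bar X_t\ge\theta_i+r)\le\beta^{tr^2},\qquad\Pr(\bar X_t\le\theta_i-r)\le\beta^{tr^2}.\tag2$$

**Tests.** Let arm $i$ have level $\ell_i$, and let $p\in(0,1/2]$. The procedure $\mathrm{Test}(i,p)$ draws up to $T=\lceil\log(1/p)\rceil$ batches. It returns $0$ as soon as their running average is below $\ell_i$, and returns $1$ if this never happens.

**Groups.** The arms of each level fill, in order of arrival, groups of capacities $b=1,2,4,\dots$. A group is *small* if $b\le\kappa^2$ and *large* otherwise. Every small group that is opened has $b\le h$, so each level has at most $J$ small groups. The capacities of all opened groups sum to at most $2n$.

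**Experts.** An expert is a deterministic rule that reads types one by one and decides at once whether to *flag* each.

**Proposition 1** (Ben-David et al., 2009). *For a set system of Littlestone dimension $d$ and a horizon $b$, there are at most $\sum_{j\le d}\binom bj\le(b+1)^d$ experts with the following property. For every sequence of length at most $b$ and every set $Z$ of the system, some expert flags exactly the terms that lie in $Z$.*

Each small group gets its own copy of these experts for the cuts, together with one expert that never flags. There are at most $2^D$ in all. They read only the arms of their group and start with weight $1$.

**Algorithm 1: Streaming $\varepsilon$-FSI**

1. Set $A\leftarrow\emptyset$. This is the set of accepted arms.
2. For each arriving arm $i$, draw one batch, with average $X$, and set $\ell_i\leftarrow\lfloor X\rfloor-2$. Put $i$ in the current group of that level, and let $b$ be its capacity.
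   - **If the group is small,** let $\phi_i$ be the fraction of the group's weight held by experts that flag $i$, and set $p_i\leftarrow1/(2+b\phi_i/D)$. Run $\mathrm{Test}(i,p_i)$ twice, obtaining a steering outcome $y_i$ and a deciding outcome $z_i$. Multiply the weight of every expert that flags $i$ by $\exp(p_i-y_i)$. Add $i$ to $A$ if $z_i=1$.
   - **If the group is large,** set $p_i\leftarrow\kappa/b$, which is at most $1/2$. Skip the arm unless some cut contains $v_i$ and avoids the types of all accepted arms of this group. If it is not skipped, set $z_i\leftarrow\mathrm{Test}(i,p_i)$ and add $i$ to $A$ if $z_i=1$.
3. Return $\mathrm{Prune}(A)$ if $A$ is feasible, and any feasible set otherwise.

To define $\mathrm{Prune}$, order the arms by decreasing level, and within a level by arrival. Write $j\prec i$ if $j$ comes first. For a feasible set $Y$, $\mathrm{Prune}(Y)$ scans $Y$ from last to first and deletes an arm whenever the remainder is feasible. The result is a minimal feasible set, so it has at most $k$ arms. It is contained in every feasible initial segment of $Y$.

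### 2.3 The Analysis

**Theorem 1.** *For every constraint, a deterministic single-pass algorithm with a single-arm memory solves $\varepsilon$-FSI using*
$$O\Big(\frac n{\varepsilon^2}\log\frac{k+\min\{d,n\}+\log\min\{\kappa,n\}}\delta\Big)$$
*pulls in expectation. The hidden constant is absolute.*

We prove correctness here, after two lemmas. The number of pulls is bounded in Appendix A.

**Lemma 1.** *Let $q$ be the probability that $\mathrm{Test}(i,p)$ returns $1$. If $\theta_i\ge\ell_i+1$, then $q\ge1-2\beta$. If $\theta_i\le\ell_i-r$ with $r\ge1$, then $q\le4\beta^rp^2$.*

*Proof.* In the first case, (2) gives $1-q\le\sum_{t\ge1}\beta^t\le2\beta$. In the second, it gives $q\le\beta^{Tr^2}\le\beta^{r+T-1}\le\beta^r4^{1-T}\le4\beta^rp^2$. ∎

For a small group $\Gamma$, define its *risk* as the following maximum over its experts:
$$R_\Gamma=\max_e\sum_{i\in\Gamma\text{ flagged by }e}p_i\cdot\mathbf 1\{z_j=0\text{ for all earlier }j\in\Gamma\text{ flagged by }e\}.$$

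**Lemma 2.** *Condition on all levels. A small group $\Gamma$ of capacity $b$ always satisfies $\sum_{i\in\Gamma}y_i/p_i\le8b$. Moreover, $\mathbb E[R_\Gamma]\le6D$.*

*Proof.* For $0\le p\le1/2$ and $y\in\{0,1\}$, we have $\exp(p-y)\le1+2p-y/2$. Also $\phi_ip_i\le D/b$. So arm $i$ increases the natural logarithm of the total weight $W$ by at most $2D/b-\phi_iy_i/2$. Initially $\ln W\le D$. Hence after any prefix of the group,
$$0\le\ln W\le3D-\tfrac12\sum_i\phi_iy_i,\tag3$$
where the lower bound comes from the expert that never flags. Thus $\sum\phi_iy_i\le6D$, and
$$\sum y_i/p_i=\sum y_i(2+b\phi_i/D)\le8b.$$

Fix an expert $e$. Its weight is at most $W$, so (3) gives $\sum(p_i-y_i)\le3D$ over every prefix of the arms it flags. Let $Y_e$ count the flagged arms with $y_i=1$ that come strictly before the first flagged arm with $z_i=1$. If no flagged arm has $z_i=1$, count all those with $y_i=1$. Then
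$$R_\Gamma\le3D+\tfrac12+\max_eY_e .$$

Given the past, $y_i$ and $z_i$ are independent Bernoulli variables with a common mean $q$. Therefore $\mathbb E[2^{y_i}(1-z_i)\mid\text{past}]=(1+q)(1-q)\le1$. The running product of $2^{y_i}(1-z_i)$ over flagged arms is thus a nonnegative supermartingale that starts at $1$, and it reaches the value $2^{Y_e}$. By Ville's maximal inequality, $\Pr(Y_e\ge a)\le2^{-a}$. It follows that
$$\mathbb E\max_eY_e\le\sum_{a\ge1}\min\{1,2^{D-a}\}\le D+2.$$
Since $D\ge2$, we get $\mathbb E[R_\Gamma]\le4D+5/2\le6D$. ∎

*Proof of correctness of Algorithm 1.* For the analysis, give each skipped arm an outcome $z_i=\mathrm{Test}(i,p_i)$ that the algorithm does not see. The levels and steering outcomes determine every $p_i$. Given them, the $z_i$ are independent Bernoulli variables. Call their means $q_i$.

An arm is *bad* if $\theta_i<\theta^*-5$. We must show that the output has no bad arm. A level is *high* if it exceeds $\theta^*-4$. Number the high integers $r=1,2,\dots$ in increasing order. By Lemma 1, a bad arm at the $r$-th high level has
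$$q_i\le4\beta^rp_i^2.\tag4$$

**Step 1: two likely events.** Fix an optimal set $S^*$ with at most $k$ arms. Let $E_1$ be the event that every $i\in S^*$ has a high level and $z_i=1$. If the placement batch of arm $i$ has error less than $1$, then $\theta_i-4<\ell_i<\theta_i-1$. So (2) and Lemma 1 give $\Pr(E_1^c)\le4k\beta$.

Let $E_2$ be the event that no bad arm in a large group of a high level has $z_i=1$. By (4), with $b$ ranging over powers of two,
$$\Pr(E_2^c)\le\sum_{r\ge1}\ \sum_{b>\kappa^2}b\cdot4\beta^r(\kappa/b)^2\le16\beta .$$

**Step 2: an ideal output.** Let $B$ be the set of bad arms in small groups, and let $G=A\setminus B$. Let $\mathcal H$ be the $\sigma$-field generated by the levels, the steering outcomes, and the $z_i$ with $i\notin B$. Then $\mathcal H$ determines $G$ and $E_1$. Given $\mathcal H$, the outcomes $(z_i)_{i\in B}$ are still independent with means $q_i$.

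On $E_1$, the arms of $G$ with high levels form a feasible set. Suppose not. By (F1), some cut $Z$ avoids their types. Some $i\in S^*$ has $v_i\in Z$. This arm is not bad, has a high level, and has $z_i=1$. If its group is large, the accepted arms of that group lie in $G$ and have high levels, so $Z$ shows that $i$ is not skipped. Whether its group is large or small, we get $i\in G$, contradicting the choice of $Z$.

Hence on $E_1$ the set $S=\mathrm{Prune}(G)$ contains only arms with high levels. On $E_1\cap E_2$ it contains no bad arm.

**Step 3: the cuts that matter.** Assume $E_1$. Each $i\in S$ survived the pruning, so the set
$$\{j\in G:j\prec i\}\cup\{j\in S:j\succ i\}$$
is infeasible. Choose, by a fixed rule, a cut $Z_i$ that avoids its types. These cuts are determined by $\mathcal H$. Let $E_3$ be the event that there are no $i\in S$ and $j\in A$ with $j\prec i$ and $v_j\in Z_i$.

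On $E_1\cap E_3$ we have $\mathrm{Prune}(A)=S$. Indeed, suppose inductively that when the scan of $A$ reaches arm $i$, the current set is $\{j\in A:j\preceq i\}\cup\{j\in S:j\succ i\}$. If $i\notin S$, the remainder contains $S$, so $i$ is deleted. If $i\in S$, the types of the remainder avoid $Z_i$, so $i$ is kept.

**Step 4: the probability of $E_3$.** Condition on $\mathcal H$ and assume $E_1$. Every $j\prec i$ with $i\in S$ has a high level. By the choice of $Z_i$, only an arm $j\in B$ can violate $E_3$.

Fix $i\in S$ and a small group $\Gamma$ at the $r$-th high level, and let $U=\{j\in\Gamma:j\prec i,\ v_j\in Z_i\}$. By Proposition 1, $U$ is a prefix of the arms flagged by some expert. Every $j\in U\setminus B$ has $z_j=0$, again by the choice of $Z_i$. Splitting according to the first success and using (4),
$$\Pr(\exists j\in U:z_j=1\mid\mathcal H)=\sum_{j\in U\cap B}q_j\Pr(z_{j'}=0\text{ for all earlier }j'\in U\mid\mathcal H)\le4\beta^r\,\mathbb E[R_\Gamma\mid\mathcal H].$$
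Sum over the at most $k$ arms $i$, the at most $J$ small groups of each level, and all $r\ge1$. Taking expectations and applying Lemma 2 gives $\Pr(E_1\setminus E_3)\le48kJD\beta$.

The total failure probability is at most $(4k+16+48kJD)\beta<\delta$. ∎

**Remark.** Algorithm 1 stores one arm, but it may keep $2^D$ weights per level, so it is not computationally efficient in general. When $\kappa<\infty$, one may drop the experts and steering tests and use $p_i=1/2$ in small groups. The $p_i$ of such a group sum to at most $\kappa^2$, so the same proof with $D=\kappa^2$ gives $O(\frac n{\varepsilon^2}\log\frac\kappa\delta)$ pulls. For a matroid, this variant is optimal and needs only $O(n)$ rank queries.

## 3 Lower Bounds for $\varepsilon$-FSI

### 3.1 High Level Overview

Suppose a cut contains one good arm and $s$ slightly worse ones, and the rest of the stream makes this cut the bottleneck. The algorithm must then have tested the good arm to confidence about $1/s$. Along a tree as in (1), any good arm might turn out to play this role, so most good arms need long tests. The counting resembles the sensitivity bound of Reischuk & Schmeltz (1991) for nonadaptive noisy queries. Here the tree takes the place of nonadaptivity.

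### 3.2 The Analysis

**Theorem 2.** *For every constraint, the following hold with absolute constants.*

*(a) $Q_1=\Omega(\frac n{\varepsilon^2}\log\frac k\delta)$.*

*(b) If $\varepsilon\le\frac{\min\{d,n\}}{16n}$, then $Q_1=\Omega\big(\frac n{\varepsilon^2}\log\frac{k+\min\{d,n\}}\delta\big)$.*

When $d\ge n$, the condition in (b) is just our standing assumption on $\varepsilon$.

All arms in our lower bounds are Bernoulli. Consider two streams $I,I'$ that differ only in the mean of one arm, which is $\mu$ in $I$ and $\mu'$ in $I'$. Let $c$ be the expected number of pulls of that arm on $I$. For every event $E$ determined by the run, the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that
$$c\cdot\mathrm{kl}(\mu,\mu')\ge\mathrm{kl}(\Pr\nolimits_I(E),\Pr\nolimits_{I'}(E)),$$
where $\mathrm{kl}$ is the binary relative entropy. The right side is at least $\Pr_I(E)\ln(1/\Pr_{I'}(E))-\ln2$. If $\mu,\mu'\in[1/4,3/4]$ differ by $2\varepsilon$, then $\mathrm{kl}(\mu,\mu')\le22\varepsilon^2$, and so
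$$\Pr\nolimits_I(E)\ge\tfrac14\quad\Longrightarrow\quad\Pr\nolimits_{I'}(E)\ge\tfrac1{16}\exp(-88\varepsilon^2c).\tag5$$
By the chain rule, this also holds when the other arms are drawn from a common prior and $E$ depends on that draw. Write $\lambda_s=\ln s/(176\varepsilon^2)$.

**Lemma 3.** *Fix a correct algorithm, a stream $I$, a cut $Z$, and $a\in[1/4,1/2]$. Suppose that every arm with type in $Z$ has mean at most $a$. Let $U$ be a set of arms with types in $Z$ and mean $a$, each of which forms a feasible set together with the arms of mean at least $a+2\varepsilon$. Let $I^i$ be $I$ with the mean of arm $i$ raised to $a+2\varepsilon$. If every $i\in U$ is pulled at most $\lambda_s$ times in expectation on $I^i$, then $|U|\le16\sqrt s$.*

*Proof.* Let $E_i$ be the event that $i$ is the only returned arm with type in $Z$. On $I^i$ we have $\mu^*\ge a+2\varepsilon$, and every feasible set has a type in $Z$. So $E_i$ has probability at least $1-\delta$ on $I^i$. By (5), it has probability at least $1/(16\sqrt s)$ on $I$. The events $E_i$ are disjoint, which gives the claim. ∎

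*Proof of Theorem 2.* Part (a) is proved in Appendix B. For (b), let $s=\min\{d,\lfloor n/2\rfloor\}$, so that $s\ge\min\{d,n\}/3$. If $s<4096k^2$, then (a) suffices, so assume otherwise. Let $g=\lfloor n/(2s)\rfloor$. Then $n/4\le gs\le n/2$ and $2\varepsilon g\le1/4$.

Build a random stream that starts with $g$ phases of $s$ arms each. Phase $r$ uses an independent uniform string $x\in\{0,1\}^s$ and the base value $a_r=1/4+2\varepsilon(r-1)$. Its $t$-th arm has the type $v(x_1,\dots,x_{t-1})$ from (1) and mean $a_r+2\varepsilon x_t$. The remaining arms have mean $0$ and make the stream feasible.

Fix $r$ and the earlier phases. Call position $t$ *cheap* if its arm is pulled at most $\lambda_s$ times in expectation when $x_t$ is set to $1$. The algorithm leaves this arm before it sees the next one, so cheapness depends only on $x_1,\dots,x_{t-1}$.

We claim that for every $x$, at most $16\sqrt s$ cheap positions have $x_t=0$. Otherwise, take a set $U$ of $\lfloor16\sqrt s\rfloor+1$ such arms, and replace everything after phase $r$ as follows. For each $i\in U$, use (F2) to choose a member of $\mathcal F$ that meets $Z_x$ only in $v_i$, and append an arm of mean $1$ for each of its other types. This takes at most $17k\sqrt s\le s\le n/2$ arms. Fill the remaining places with arms of mean $0$.

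Arms of earlier phases have means at most $a_r$. Arms of phase $r$ with $x_t=1$, and the appended arms of mean $1$, have types outside $Z_x$. So Lemma 3 applies with $Z=Z_x$ and $a=a_r$, and it contradicts the size of $U$. This proves the claim.

Since $x_t$ is independent of whether $t$ is cheap, the expected number of cheap positions is at most $32\sqrt s\le s/2$. At every other position, with probability $1/2$ the arm has $x_t=1$ and costs more than $\lambda_s$ in expectation. Each phase therefore costs at least $s\lambda_s/4$, and the stream costs at least $n\lambda_s/16$. Together with (a), this proves (b). ∎

The next theorem shows that the term $\log\min\{\kappa,n\}$ in Theorem 1 cannot be dropped. Its proof is in Appendix C.

**Theorem 3.** *Let $V$ consist of the points of $\mathbb Z^2$ and the lines with integer slope and intercept. Let $\mathcal F$ consist of all incident point–line pairs and all pairs of distinct lines. Then $k=2$, $d\le2$, and*
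$$Q_1=\Theta\Big(\frac n{\varepsilon^2}\log\frac{\log n}\delta\Big).$$

## 4 $\varepsilon$-FSI with Revisits

To confirm that the dependence on $d$ comes from the single pass, we remove it when arms may be revisited. Kenyon & King (1994) gave related bounds for evaluating $k$-DNF formulas on noisy bits.

### 4.1 The Algorithm

Use the units and batches of Section 2.2, now with $\beta=\delta/(100k)$. Let $L$ be the least integer with $2^L\ge1+\log(n/k)$. Each arm has a stage in $\{0,\dots,L\}$. On entering stage $r$, arm $i$ receives $8^r$ fresh batches, with average $X_i^r$, and its *index* becomes $X_i^r-3\cdot2^{-r}$.

**Algorithm 2: $\varepsilon$-FSI with revisits**

1. Put every arm in stage $0$.
2. Start an *attempt*: choose a minimal feasible set $S$ whose smallest index is as large as possible.
3. For $r=1,\dots,L$, move the arms of $S$ that are in stage $r-1$ to stage $r$, one at a time. As soon as an index decreases, abort and go to Step 2.
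4. Return $S$.

**Theorem 4.** *For every constraint, Algorithm 2 solves $\varepsilon$-FSI using $O(\frac n{\varepsilon^2}\log\frac k\delta)$ pulls in expectation.*

An index decreases only when an estimate is inaccurate, and this is rare enough to pay for a whole aborted attempt. The proof is in Appendix D.

## 5 Additional Related Work

**Streaming bandits.** Later work has studied the number of passes needed for instance-dependent bounds (Assadi & Wang, 2024; Karpov & Wang, 2025), the trade-off between memory and regret (He et al., 2024), and sliding windows (Braverman et al., 2026). We keep one pass and one stored arm, and vary the set to be selected.

**Noisy queries.** When the means take only two known values, $\varepsilon$-FSI amounts to finding a satisfied term of a monotone DNF from noisy bits. Gu et al. (2025) prove tight noisy query bounds for threshold functions, connectivity and functions of linear total influence. Their threshold algorithm reads the bits one by one. Their lower bounds hold for every query order, so they do not isolate the cost of a single pass.

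## 6 Conclusion

The cost of selecting a feasible set without revisiting arms is governed by the size of the set and by the Littlestone dimension of the cuts. For matroids and matchings, one interview achieves the same sample bound as for top-$k$ selection. Some constraints on pairs cost a factor $\log\log n$, others cost $\log n$, and no fixed constraint lies strictly between.

We have not determined which constraints of finite dimension need the $\log\log n$ term. The exact dependence on $d$ when $\varepsilon$ is much larger than $d/n$ also remains open.

## References

- Assadi, S. and Wang, C. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.
- Assadi, S. and Wang, C. The best arm evades: near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. *COLT*, 2024.
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.
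- Braverman, V., Wang, C., Wang, L., and Zhou, S. Online learning with recency: algorithms for sliding-window streaming multi-armed bandits. arXiv:2606.08977, 2026.
- Chen, L., Gupta, A., and Li, J. Pure exploration of multi-armed bandit under matroid constraints. *COLT*, 2016.
- Du, Y., Kuroki, Y., and Chen, W. Combinatorial pure exploration with bottleneck reward function. *NeurIPS*, 2021.
- Edmonds, J. and Fulkerson, D. R. Bottleneck extrema. *J. Combinatorial Theory*, 8, 1970.
- Falahatgar, M., Orlitsky, A., and Pichapati, V. Optimal sequential maximization: one interview is enough! *ICML*, 2020.
- Frankl, P. An extremal problem for two families of sets. *European J. Combinatorics*, 3, 1982.
- Gu, Y., Li, X., and Xu, Y. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.
- Gupta, V., Jung, C., Noarov, G., Pai, M., and Roth, A. Online multivalid learning: means, moments, and prediction intervals. *ITCS*, 2022.
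- He, Y., Ye, Z., and Zhang, C. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752, 2024.
- Jin, T., Huang, K., Tang, J., and Xiao, X. Optimal streaming algorithms for multi-armed bandits. *ICML*, 2021. Corrected version: arXiv:2410.17835.
- Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.
- Karpov, N. and Wang, C. Nearly tight bounds for exploration in streaming multi-armed bandits with known optimality gap. arXiv:2502.01067, 2025.
- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.
- Kenyon, C. and King, V. On Boolean decision trees with faulty nodes. *Random Structures & Algorithms*, 5, 1994.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.
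- Littlestone, N. and Warmuth, M. The weighted majority algorithm. *Information and Computation*, 108, 1994.
- Reischuk, R. and Schmeltz, B. Reliable computation with noisy circuits and decision trees: a general $n\log n$ lower bound. *FOCS*, 1991.
- Vapnik, V. and Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

## A Proof of Sample Complexity of Algorithm 1

Jin et al. randomize their margin to deal with arms whose means lie near the threshold. The following lemma handles all means with a fixed threshold.

**Lemma 4.** *If $\mathrm{Test}(i,p)$ returns $1$ with probability $q$, then it uses at most $7+4q/p$ batches in expectation.*

*Proof.* Let $q(t)$ be the probability that the first $t$ running averages are all at least $\ell_i$. Then $q=q(T)$, and the expected number of batches is $\sum_{t=0}^{T-1}q(t)$.

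If two blocks of batches each have all running averages at least $\ell_i$, then so does their concatenation. Hence $q(t+t')\ge q(t)q(t')$. Since $q(\cdot)$ is nonincreasing,
$$q\ge q(t)^{\lceil T/t\rceil}\ge q(t)^{2T/t}\qquad(1\le t\le T).$$
If $q\le2^{-T/2}$, this gives $q(t)\le2^{-t/4}$, and the sum is less than $7$. Otherwise, the sum is at most $T\le2\cdot2^{T/2}\le2\cdot2^Tq\le4q/p$. ∎

Condition on the levels, and recall that $p_i$ is fixed before the tests of arm $i$ begin. In a small group, Lemma 2 gives $\mathbb E\sum q_i/p_i=\mathbb E\sum y_i/p_i\le8b$. A large group accepts at most $\kappa$ arms, by the definition of $\kappa$. Summing over its tested arms therefore gives $\mathbb E\sum q_i/p_i\le\kappa\cdot b/\kappa=b$.

Each arm has one placement batch and at most two tests, and the capacities sum to at most $2n$. By Lemma 4, the expected number of batches is at most $15n+8\cdot8\cdot2n=143n$. A batch has
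$$m=O\Big(\frac1{\varepsilon^2}\log\frac{kJD}\delta\Big)=O\Big(\frac1{\varepsilon^2}\log\frac{k+d+\log\min\{\kappa,n\}}\delta\Big)$$
pulls. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2(a)

Take $\{u_1,\dots,u_k\}\in\mathcal F$ and $g=\lfloor n/k\rfloor\ge4$. The stream has $k$ consecutive parts, followed by arms of mean $0$. Part $j$ has $g$ arms of type $u_j$. They have mean $1/2$, except for one of mean $1/2+2\varepsilon$ at an independent uniform position $i_j$. The only correct output is the set of these $k$ raised arms.

Given the whole run, the posterior of $(i_1,\dots,i_k)$ is a product measure, and its $j$-th factor depends only on the rewards seen in part $j$. Let $\hat\imath_j$ be the first mode of that factor. These modes form a Bayes-optimal guess, so they are all correct with probability at least $1-\delta$. Define
$$E_{j,i}=\{\hat\imath_{j'}=i_{j'}\text{ for all }j'<j,\text{ and }\hat\imath_j\ne i\}.$$

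Let $H_j$ be the same experiment with no arm raised in part $j$. Let $c_{j,i}$ be the expected number of pulls of the $i$-th arm of that part under $H_j$. We have
$$\Pr\nolimits_{H_j}(E_{j,i})\ge1-\delta-\Pr\nolimits_{H_j}(\hat\imath_j=i),$$
which is at least $1/4$ for all but at most one $i$. Let $\mathcal I$ be the set of pairs $(j,i)$ with $i\le g/2$ and $\Pr_{H_j}(E_{j,i})\ge1/4$. Then $|\mathcal I|\ge k(\lfloor g/2\rfloor-1)\ge kg/5$. Let $\bar c$ be the average of $c_{j,i}$ over $\mathcal I$.

In the original experiment, the events $\{i_j=i\}\cap E_{j,i}$ are disjoint, and each implies a wrong guess. By (5) and Jensen's inequality,
$$\delta\ge\frac1{16g}\sum_{(j,i)\in\mathcal I}\exp(-88\varepsilon^2c_{j,i})\ge\frac k{80}\exp(-88\varepsilon^2\bar c).$$
Since $k/\delta\ge100$, this gives $\bar c=\Omega(\varepsilon^{-2}\log\frac k\delta)$.

For $(j,i)\in\mathcal I$, the event $i_j>i$ has probability at least $1/2$. Given this event, the run through the $i$-th arm of part $j$ has the same law as under $H_j$. The expected total number of pulls is therefore at least $|\mathcal I|\bar c/2\ge n\bar c/20$. ∎

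## C Proof of Theorem 3

A cut omits at most one line. So the cuts are the set of all lines and, for each line $\Lambda$, the set $Z_\Lambda$ consisting of all other lines and all points on $\Lambda$.

Consider a learner that predicts "inside" for unseen lines and "outside" for unseen points until the cut is determined. One mistake on a line, or two mistakes on points, determine the cut. Hence $d\le2$, and Theorem 1 gives the upper bound. By Theorem 2(a), it remains to prove $Q_1=\Omega(n\varepsilon^{-2}\log\log n)$ for $n$ larger than an absolute constant.

**The stream.** Set
$$s=\lfloor\tfrac12\log n\rfloor,\qquad u=\Big\lfloor\frac{n-1}{2s^2}\Big\rfloor,\qquad P=2s^2u,\qquad\omega=u2^{1-s}.$$
For large $n$ we have $s\ge1024$, $P\ge n/2$ and $\omega\ge1$. The stream begins with the $P$ points of the grid $[s]\times[2su]$ in a fixed order. Point $i$ has mean $1/2+2\varepsilon x_i$, where the $x_i$ are independent uniform bits. The remaining arms have mean $0$ and make the stream feasible.

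Call point $i$ *costly* if it is pulled more than $\lambda_s$ times in expectation when $x_i$ is set to $1$. The indicator $C_i$ of this event depends only on $x_1,\dots,x_{i-1}$.

**Empty lines have many costly points.** Consider the $su^2$ lines with slope in $[u]$ and intercept in $[su]$. Each contains exactly $s$ grid points, and each grid point lies on at most $u$ of them. Call such a line *empty* if all its grid points have $x_i=0$.

For an empty line $\Lambda$, continue the stream after the grid with one arm of type $\Lambda$ and mean $1$, followed by arms of mean $0$. Apply Lemma 3 with $Z_\Lambda$ and $a=1/2$. It shows that at most $16\sqrt s\le s/2$ of the grid points on $\Lambda$ are not costly.

**Counting.** Let $W_i$ count the considered lines through $i$ whose other grid points all have bit $0$. Counting pairs of an empty line and a costly point on it gives
$$\sum_i(1-x_i)C_iW_i\ge\frac s2\cdot\#\{\text{empty lines}\}.$$
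The bit $x_i$ is independent of $(C_i,W_i)$. Taking expectations,
$$\sum_i\mathbb E[C_iW_i]\ge s^2u^22^{-s}=P\omega/4 .$$

Distinct lines through $i$ share no other point. So $W_i$ is binomial with mean at most $\omega$, and $\mathbb E[W_i^2]\le\omega+\omega^2\le2\omega^2$. By the Cauchy–Schwarz inequality,
$$(P\omega/4)^2\le2P\omega^2\sum_i\mathbb E[C_i].$$
Thus $\sum_i\mathbb E[C_i]\ge P/32$. The expected number of pulls is at least $\lambda_s\sum_i\mathbb E[C_ix_i]\ge\lambda_sP/64$, which is $\Omega(n\varepsilon^{-2}\log\log n)$. ∎

## D Proof of Theorem 4

Regard all estimates $X_i^r$ as drawn in advance. Call $X_i^r$ *accurate* if $|X_i^r-\theta_i|<2^{-r}$. By (2), it is inaccurate with probability at most $2\beta^{2^r}$. An accurate estimate gives an index in the interval
$$(\theta_i-4\cdot2^{-r},\ \theta_i-2\cdot2^{-r}).\tag6$$
These intervals are disjoint and move to the right as $r$ grows.

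**Sample complexity.** Every aborted attempt advances an arm, so the algorithm terminates. An attempt that ends in round $r$ uses at most $2k8^r$ batches. Each pair $(i,r)$ causes at most one abort. By (6), it does so only if $X_i^{r-1}$ or $X_i^r$ is inaccurate. The expected number of batches is therefore at most
$$n+n\sum_{r\ge1}2k8^r\cdot4\beta^{2^{r-1}}+2k8^L=O(n).$$
Here we used $k\beta\le10^{-4}$ and $8^L\le8(1+\log(n/k))^3=O(n/k)$. Each batch has $O(\varepsilon^{-2}\log\frac k\delta)$ pulls.

**Correctness.** Fix an optimal set $S^*$ with at most $k$ arms. Consider the event that all estimates of arms in $S^*$ and all stage-$L$ estimates are accurate. It fails with probability at most
$$2k\sum_{r\ge0}\beta^{2^r}+2n\beta^{2^L}\le4k\beta+2k\beta<\delta .$$
On this event, the indices in $S^*$ always exceed $\theta^*-4$. So the indices in the set $S$ of the last attempt exceed $\theta^*-4$ when that attempt starts, and they do not decrease during it. By (6), the final index of each $i\in S$ is below $\theta_i$. Hence $\mu_i>\mu^*-\varepsilon$ for every $i\in S$. ∎
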